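\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\tr}{tr}

\title{Exact Moment Range and Extremes of Optimal Wealth\\
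in Pairs Trading with Negative-Power Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon consumption and investment with utility
$U(x)=-x^{-\gamma}$, $\gamma>0$, in a complete market of $d$
Ornstein--Uhlenbeck spreads with a general mean-reversion matrix. For one
spread, Kozhevnikov proved that the powers of order $-m$ of optimal wealth
and consumption have integrable suprema when $0<m\le1+\gamma$. For each $d$
and each finite horizon we find all real $m$ with this property. They form
an open interval $(m_-,m_+)$ with $m_+>1+\gamma$, whose finite endpoints are
given by zeros of an explicit determinant. At each finite endpoint we obtain
exact tail asymptotics for the running minimum or maximum. If the spreads
are mean reverting, $m_+$ is finite, and the probability that consumption
ever falls below a small level $\varepsilon$ is asymptotically an explicit
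multiple of the probability that it ends below $\varepsilon$. For wealth the
corresponding ratio has a phase transition. It converges if $m_+>1+2\gamma$,
grows like $\log\log(1/\varepsilon)$ if $m_+=1+2\gamma$, and grows like an
explicit power of $\log(1/\varepsilon)$ if $m_+<1+2\gamma$. The three cases
occur below, at and above a single critical horizon.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An investor trades $d$ Ornstein--Uhlenbeck spreads and a bank account on
$[0,T]$ and values consumption and final wealth by $U(x)=-x^{-\gamma}$,
$\gamma>0$. We ask how low, and how high, the optimal wealth $X^*$ and the
optimal consumption $c^*$ can go during this period.

For one spread and a positive power, the control problem was treated by
Albosaily and Pergamenchtchikov~\cite{AP} and by Kabanov and
Kozhevnikov~\cite{KK}, who linearized the Hamilton--Jacobi--Bellman (HJB)
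equation. Wachter~\cite{Wachter} and Liu~\cite{Liu} expressed optimal
consumption in complete markets with mean-reverting factors through Riccati
equations. Boguslavskaya, Boguslavsky and Muravey~\cite{BBM} considered
several spreads without interest or consumption and computed moments of
terminal wealth. Gutekunst, Herdegen and Hobson~\cite{GHH} treated
one-factor models on an infinite horizon.

Our starting point is the main theorem of Kozhevnikov~\cite{Koz}. For one
spread it gives the value function and the unique optimal control among all
strategies with nonnegative wealth, together with the estimate
\begin{equation}\label{eq:known}
\E\Bigl[\sup_{v\le T}(X_v^*)^{-m}+\sup_{v\le T}(c_v^*)^{-m}\Bigr]<\infty,
\qquad 0<m\le1+\gamma .
\end{equation}
That paper also shows that every larger order fails on sufficiently long
horizons. It does not determine the range of orders for a given horizon or
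the tails of the running minima.

Theorem~\ref{thm:main} extends that theorem to any number of spreads and
replaces~\eqref{eq:known} by a necessary and sufficient condition,
$m_-<m<m_+$, for each finite horizon. Its main part gives the exact tail of
the running minimum when $m_+$ is finite, and of the running maximum when
$m_-$ is finite. The tails reveal a second threshold, $1+2\gamma$, which
the moment range does not detect. When $1+2\gamma<m_+<\infty$, the lowest
wealth and the terminal wealth have lower tails of the same order. When
$m_+\le1+2\gamma$, which happens on all long horizons, the ratio of these
tails tends to infinity at a rate that we compute. Thus, given that wealth
falls below a very low level, it ends above that level with probability
tending to one. Consumption has no such transition.

At a fixed time the problem concerns a Gaussian quadratic form. Tails of
such forms go back to Zolotarev~\cite{Zol} and Beran~\cite{Beran}, and we
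use their idea of isolating the extreme eigenspace. Gulisashvili and
Stein~\cite{GS} found fixed-time tails of the same shape in stochastic
volatility models, and Jena, Kim and Xing~\cite{JKX} studied moment
explosions of affine diffusions. Rescaling time near the most likely
location of a supremum is the method of Pickands and Piterbarg~\cite{Pit}.
Zhdanov and Piterbarg~\cite{ZP} and Bai~\cite{Bai} studied suprema of
homogeneous functions of a finite-dimensional Gaussian process. Their
setting does not include $\log X^*$, which is a quadratic functional of the
whole path plus a random term that is not quadratic. This last term causes
the transition. The formula for the value function is of the type found
in~\cite{Wachter,Liu}, and our verification follows~\cite{Koz}, which rests
on the martingale method~\cite{KLS,CH}. To our knowledge the asymptotics
\eqref{eq:ratio-c} and~\eqref{eq:ratio-X} are new even for one spread.

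The model and the theorem are in Section~\ref{sec:model}. The optimal
control is constructed in Section~\ref{sec:explicit} and verified in
Section~\ref{sec:verification}. Section~\ref{sec:moments} finds the moment
range and its dependence on the horizon, and Section~\ref{sec:tails} derives
the tails. Appendix~\ref{app:brownian} evaluates a Brownian functional that
appears in the limit.

\section{Model and main result}\label{sec:model}

Let $W$ be a standard $d$-dimensional Brownian motion and $(\mathcal F_v)$
its augmented filtration. The model is homogeneous in time, so we start at
time $0$ and fix $T\in(0,\infty)$. The bank account pays interest at rate
$r$, and the vector of spreads satisfies
\[
dS_v=-\kappa S_v\dd v+\sigma\dd W_v,\qquad S_0=s\in\R^d,
\]
with real $d\times d$ matrices $\kappa$ and $\sigma$. Our standing
assumptions are
\begin{equation}\label{eq:assumptions}
\det\sigma\ne0,\qquad \kappa+rI\ne0,\qquad r\ge0,\qquad\delta\ge0,
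\qquad\gamma>0,\qquad\beta>0.
\end{equation}
The second one only excludes an identically zero risk premium. Put
\[
A:=\sigma^{-1}\kappa\sigma,\qquad\Gamma:=A+rI,\qquad
Y_v:=\sigma^{-1}(\kappa+rI)S_v,\qquad y_0:=Y_0 .
\]
Since $Y=\Gamma\sigma^{-1}S$ and $A$ commutes with $\Gamma$,
\begin{equation}\label{eq:Y}
dY_v=-AY_v\dd v+\Gamma\dd W_v .
\end{equation}
Positions $a_v\in\R^d$ and a consumption rate $c_v\ge0$ produce the wealth
\begin{equation}\label{eq:X}
dX_v=(rX_v-c_v)\dd v+\sigma^\top a_v\cdot(dW_v-Y_v\dd v),\qquad X_0=x>0.
\end{equation}
The class $\cA$ consists of the predictable pairs $(a,c)$ for which, almost
surely, $\int_0^T(|a_v|^2+c_v)\dd v<\infty$ and $X\ge0$ on $[0,T]$. With
$U(0):=-\infty$, let
\[
J(a,c):=\E\Bigl[\int_0^Te^{-\delta v}U(c_v)\dd v
+\beta e^{-\delta T}U(X_T)\Bigr],\qquad J^*:=\sup_{\cA}J .
\]

We use the abbreviations
\[
q:=\frac{\gamma}{1+\gamma},\qquad\omega:=\frac{\gamma}{2(1+\gamma)^2},
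\qquad\rho:=-\frac{r\gamma+\delta}{1+\gamma},\qquad
\hat\beta:=\beta^{1/(1+\gamma)}.
\]
Let $G$ solve the matrix Riccati equation
\begin{equation}\label{eq:riccati}
\dot G=2\omega I+(q\Gamma-A)^\top G+G(q\Gamma-A)-G\Gamma\Gamma^\top G,
\qquad G(0)=0,
\end{equation}
and define
\begin{align}
\tilde u(y,\tau)&:=\exp\Bigl\{\rho\tau
-\frac12\int_0^\tau\tr\bigl(\Gamma^\top G(\theta)\Gamma\bigr)\dd\theta
-\frac12\,y\cdot G(\tau)y\Bigr\},\notag\\
u(y,v)&:=\int_0^{T-v}\tilde u(y,\theta)\dd\theta+\hat\beta\,\tilde u(y,T-v),
\qquad
R(y,v):=\frac{\Gamma^\top\nabla_yu(y,v)}{u(y,v)}-\frac{y}{1+\gamma}.
\label{eq:u}
\end{align}
For $b\in\R$ let $D_b$ be the lower right $d\times d$ block of $e^{TM_b}$,
where
\[
M_b:=\begin{pmatrix}b\Gamma-A&b\,\Gamma\Gamma^\top\\
(1-b)I&A^\top-b\,\Gamma^\top\end{pmatrix}.
\]
The function $b\mapsto\det D_b$ is entire and does not vanish at $0$. Let
$b_+$ be its smallest positive zero and $b_-$ its largest negative zero,
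with $b_\pm:=\pm\infty$ when there is no such zero. The critical orders are
\[
m_\pm:=(1+\gamma)b_\pm .
\]

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assumptions}.
\begin{enumerate}
\item[\textup{(i)}] The value is $J^*=-x^{-\gamma}u(y_0,0)^{1+\gamma}$.
Equation~\eqref{eq:X} with the feedback
\begin{equation}\label{eq:feedback}
a_v^*=X_v^*(\sigma^\top)^{-1}R(Y_v,v),\qquad c_v^*=X_v^*/u(Y_v,v)
\end{equation}
has exactly one solution $X^*$, and it is strictly positive. The control
$(a^*,c^*)$ is admissible and optimal. Any optimal control equals it
$dv\otimes d\P$-almost everywhere and has wealth $X^*$.

\item[\textup{(ii)}] One has $m_-<0$ and $m_+>1+\gamma$. For
$V\in\{X^*,c^*\}$ and every $m\in\R$,
\begin{equation}\label{eq:range}
\E\sup_{v\le T}V_v^{-m}<\infty\quad\Longleftrightarrow\quad m_-<m<m_+ .
\end{equation}

\item[\textup{(iii)}] Let $m\in\{m_-,m_+\}$ be finite, $b=m/(1+\gamma)$ and
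$k=\dim\ker D_b$. There are constants $C_V>0$ and $\Lambda\ge0$ such that,
for $V\in\{X^*,c^*\}$ and $z\to\infty$,
\begin{equation}\label{eq:terminal}
\P(V_T^{-m}>z)\sim C_V\,z^{-1}(\log z)^{\nu}e^{\Lambda\sqrt{\log z}},
\qquad
\nu=\begin{cases}k/2-1,&\Lambda=0,\\(k-3)/4,&\Lambda>0.\end{cases}
\end{equation}
Here $\Lambda=0$ if and only if $y_0\perp\ker D_b$. Moreover,
\begin{align}
\frac{\P\bigl(\sup_{v\le T}(c_v^*)^{-m}>z\bigr)}{\P\bigl((c_T^*)^{-m}>z\bigr)}
&\to\frac{2m-1-\gamma}{m-1-\gamma},\label{eq:ratio-c}\\[4pt]
\frac{\P\bigl(\sup_{v\le T}(X_v^*)^{-m}>z\bigr)}{\P\bigl((X_T^*)^{-m}>z\bigr)}
&\sim\begin{cases}
\dfrac{2m-1-2\gamma}{m-1-2\gamma},& m<0\text{ or }m>1+2\gamma,\\[9pt]
\dfrac{m^2}{\gamma}\,\log\log z,& m=1+2\gamma,\\[9pt]
C_*(\log z)^{m(1+2\gamma-m)/\gamma},&1+\gamma<m<1+2\gamma,
\end{cases}\label{eq:ratio-X}
\end{align}
where $C_*\in(0,\infty)$ is given by~\eqref{eq:Cstar}.
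\end{enumerate}
\end{theorem}

For $m=m_+$, part~(iii) describes $\P(\min_{v\le T}V_v<\varepsilon)$ with
$\varepsilon=z^{-1/m}$. For $m=m_-$ it describes the running maximum.
Proposition~\ref{prop:horizon} shows that $m_+$ is finite whenever
$\tr(\kappa+rI)>0$, in particular when the eigenvalues of $\kappa$ have
positive real parts, and that all three cases of~\eqref{eq:ratio-X} occur as
$T$ varies.

\section{Explicit solution of the HJB equation}\label{sec:explicit}

\subsection{The linear equation}

As in~\cite{KK,Koz}, inserting $-x^{-\gamma}u(y,v)^{1+\gamma}$ into the HJB
equation leads to the linear problem
\begin{equation}\label{eq:pde}
\begin{gathered}
u_v+\cL u+1=0,\qquad u(y,T)=\hat\beta,\\
\cL u:=\tfrac12\tr(\Gamma\Gamma^\top\nabla_y^2u)
+(q\Gamma-A)y\cdot\nabla_yu+(\rho-\omega|y|^2)u .
\end{gathered}
\end{equation}
The proofs use only~\eqref{eq:pde}. From now on $C$ and $c_1$ denote
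positive constants that may depend on the model and on $T$ and may change
from line to line.

\begin{lemma}\label{lem:u}
Equation~\eqref{eq:riccati} has a symmetric nonnegative definite solution on
$[0,\infty)$. The function $u$ in~\eqref{eq:u} is smooth and
solves~\eqref{eq:pde}. Uniformly in $y\in\R^d$ and $v,\tau\in[0,T]$,
\begin{gather}
\frac{c_1}{1+|y|^2}\le u(y,v)\le T+\hat\beta,\label{eq:u-bounds}\\
\log\tilde u(y,\tau)=-\omega\tau|y|^2+O(\tau+\tau^2|y|^2).\label{eq:u-local}
\end{gather}
\end{lemma}

\begin{proof}
The local solution is symmetric by uniqueness. It satisfies
$\dot G=2\omega I+F^\top G+GF$ with $F=q\Gamma-A-\frac12\Gamma\Gamma^\top G$,
so variation of constants gives $G\ge0$. Dropping the last term
of~\eqref{eq:riccati}, we get $\tr\dot G\le C(1+\tr G)$, which rules out
explosion. Differentiation gives $\partial_\tau\tilde u=\cL\tilde u$ and
$\tilde u(y,0)=1$, and~\eqref{eq:pde} follows.

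Since $G(\tau)=2\omega\tau I+O(\tau^2)$, we have~\eqref{eq:u-local}, and also
$e^{-\ell\tau}\le\tilde u(y,\tau)\le1$ with $\ell=C(1+|y|^2)$. This gives the
upper bound in~\eqref{eq:u-bounds}. It also shows that $u(y,T-\tau)$ is at
least $\ell^{-1}(1-e^{-\ell\tau})+\hat\beta e^{-\ell\tau}
\ge\min\{\ell^{-1},\hat\beta\}$.
\end{proof}

\subsection{Representation of optimal wealth and consumption}

Put
\[
Z_v:=\cE\Bigl(\int_0^\cdot Y_\theta\cdot dW_\theta\Bigr)_v,\qquad
\xi_v:=e^{-rv}Z_v .
\]
The process $Y$ is Gaussian with bounded mean and covariance on $[0,T]$. By
Jensen's inequality, Novikov's condition holds on all sufficiently short
subintervals, so $Z$ is a martingale~\cite[Corollary~3.5.14]{KS}. By the
product rule, applied with $\xi$ and with $1/\xi$, equation~\eqref{eq:X} is
equivalent to
\begin{equation}\label{eq:N}
N_v:=\xi_vX_v+\int_0^v\xi_\theta c_\theta\dd\theta
=x+\int_0^v\xi_\theta(\sigma^\top a_\theta+X_\theta Y_\theta)\cdot dW_\theta .
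\end{equation}

\begin{lemma}\label{lem:representation}
Let $K=x/u(y_0,0)$. The unique solution of~\eqref{eq:X} with the
feedback~\eqref{eq:feedback} is given by
\begin{equation}\label{eq:representation}
c_v^*=K\bigl(e^{(r-\delta)v}/Z_v\bigr)^{1/(1+\gamma)},\qquad
X_v^*=u(Y_v,v)\,c_v^*,
\end{equation}
and $(a^*,c^*)\in\cA$.
\end{lemma}

\begin{proof}
Define $c^*$ and $X^*$ by~\eqref{eq:representation} and $a^*$
by~\eqref{eq:feedback}. Then $X_0^*=x$ and $\xi_vc_v^*=Ke^{\rho v}Z_v^q$, so
\[
d(\xi c^*)=\xi c^*\bigl[(\rho-\omega|Y|^2)\dd v+qY\cdot dW\bigr].
\]
By It\^o's formula, \eqref{eq:Y} and~\eqref{eq:pde},
\begin{align*}
d(\xi X^*)&=\xi c^*\bigl[(u_v+\cL u)\dd v+(quY+\Gamma^\top\nabla_yu)\cdot dW\bigr]\\
&=-\xi c^*\dd v+\xi X^*(R+Y)\cdot dW .
\end{align*}
This is~\eqref{eq:N}. The closed-loop equation is linear in $X^*$ with
continuous adapted coefficients, so it has no other solution. The processes
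$X^*$, $a^*$, $c^*$ are continuous and $X^*,c^*>0$, which gives
admissibility.
\end{proof}

\section{Verification}\label{sec:verification}

The argument of~\cite[Section~4]{Koz} carries over to $d$ spreads. We give
it for completeness.

\begin{proposition}\label{prop:budget}
For each admissible control, the process $N$ in~\eqref{eq:N} is a
supermartingale. For $(a^*,c^*)$ it is a martingale, denoted by $N^*$.
\end{proposition}

\begin{proof}
The process $N$ is a nonnegative local martingale. From
$\xi_vc_v^*=Ke^{\rho v}Z_v^q$ and~\eqref{eq:u-bounds} we get
$\sup_vN_v^*\le C\sup_vZ_v^q$. The right side is integrable because $q<1$ and
$\P(\sup_vZ_v>z)\le1/z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Formula~\eqref{eq:representation} and $u(\cdot,T)=\hat\beta$ give
\[
e^{-\delta v}U'(c_v^*)=U'(K)\xi_v,\qquad
\beta e^{-\delta T}U'(X_T^*)=U'(K)\xi_T .
\]
As $U(c)=-cU'(c)/\gamma$, it follows that
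$J(a^*,c^*)=-U'(K)\E N_T^*/\gamma=-x^{-\gamma}u(y_0,0)^{1+\gamma}$.
Let $(a,c)\in\cA$ have $J(a,c)>-\infty$. Bounding $U$ by its tangents at
$c_v^*$ and $X_T^*$, we obtain
\[
J(a,c)-J(a^*,c^*)\le U'(K)(\E N_T-\E N_T^*)\le0 .
\]
If equality holds throughout, strict concavity gives $c=c^*$ almost
everywhere and $X_T=X_T^*$. Then $N_T=N_T^*$ has mean $x$, so $N$ is a
martingale and $N=N^*$. The first equality in~\eqref{eq:N} now gives
$X=X^*$, and the second gives $a=a^*$ almost everywhere.
\end{proof}

\section{Moments of the optimal wealth and consumption}\label{sec:moments}

\subsection{The deflator as a quadratic form}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2([0,T];\R^d)$. On this space define
\[
(\cV h)(v):=\int_0^ve^{-A(v-\theta)}\Gamma h(\theta)\dd\theta,\qquad
\cK:=\cV+\cV^*-\cV^*\cV,\qquad g:=(I-\cV^*)\bar y,
\]
where $\bar y(v)=e^{-Av}y_0$. The operator $\cK$ is self-adjoint and
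Hilbert--Schmidt. Let $(f_j)$ be an orthonormal basis of eigenfunctions with
eigenvalues $\lambda_j$. Put $g_j=\langle g,f_j\rangle$ and
$\eta_j=\int_0^Tf_j\cdot dW$, so the $\eta_j$ are independent standard normal
variables.

Insert $Y_v=\bar y(v)+\int_0^ve^{-A(v-\theta)}\Gamma\dd W_\theta$ into
$\log Z_T=\int_0^TY\cdot dW-\frac12\int_0^T|Y|^2\dd v$. The component in the
first Wiener chaos has kernel $g$, and the component in the second has the
kernel of $\cK/2$. Therefore
\begin{equation}\label{eq:chaos}
\log Z_T=\E\log Z_T+\sum_j\Bigl[g_j\eta_j+\frac{\lambda_j}2(\eta_j^2-1)\Bigr].
\end{equation}
The exponential moment of order $p$ of the $j$th summand is infinite if
$p\lambda_j\ge1$, and otherwise equals
\begin{equation}\label{eq:factor}
(1-p\lambda_j)^{-1/2}
\exp\Bigl\{-\frac{p\lambda_j}2+\frac{p^2g_j^2}{2(1-p\lambda_j)}\Bigr\}.
\end{equation}
Since $\sum_j(\lambda_j^2+g_j^2)<\infty$, the product of the finite factors
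converges.

\begin{lemma}\label{lem:spectrum}
\begin{enumerate}
\item[\textup{(i)}] For $b\ne0$ there is a linear bijection $h\mapsto w$ from
$\ker(I-b\cK)$ onto $\ker D_b$ with $\langle g,h\rangle=y_0\cdot w$. Each
nonzero $h\in\ker(I-b\cK)$ is smooth and has $h(T)=b(\cV h)(T)\ne0$.
\item[\textup{(ii)}] One has $b_+>1$, and $\E Z_T^p<\infty$ if and only if
$b_-<p<b_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $h$, let $\phi$ and $\psi$ solve
\begin{equation}\label{eq:bvp}
\dot\phi=-A\phi+\Gamma h,\quad\phi(0)=0,\qquad
\dot\psi=A^\top\psi+\phi-h,\quad\psi(T)=0 .
\end{equation}
Then $\phi=\cV h$ and $\Gamma^\top\psi=\cV^*(h-\phi)$, so
$\cK h=\phi+\Gamma^\top\psi$. If $h=b\cK h$, then $(\phi,\psi)$ solves the
linear system with matrix $M_b$, and $w:=\psi(0)$ satisfies $D_bw=\psi(T)=0$.
Conversely, let $w\in\ker D_b$, solve this system from $(0,w)$, and put
$h=b(\phi+\Gamma^\top\psi)$. Then~\eqref{eq:bvp} holds, so $h=b\cK h$. The two
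maps are inverse to each other. Furthermore
\[
\langle g,h\rangle=\langle\bar y,h-\phi\rangle
=y_0\cdot\int_0^Te^{-A^\top v}(h-\phi)(v)\dd v=y_0\cdot\psi(0).
\]
From $\psi(T)=0$ we get $h(T)=b\phi(T)$. If $\phi(T)=0$ as well, the solution
of the system vanishes identically and $h=0$.

(ii) By (i), the nonzero eigenvalues of $\cK$ are the reciprocals of the real
zeros of $\det D_b$. Hence $p\lambda_j<1$ for all $j$ exactly when
$b_-<p<b_+$. In this case $\E Z_T^p<\infty$ by \eqref{eq:chaos},
\eqref{eq:factor} and Fatou's lemma. Otherwise one of the independent
factors of $Z_T^p$ has infinite mean. Finally,
$I-\cK=(I-\cV)^*(I-\cV)$, and $I-\cV$ is injective because $\cV$ is a
Volterra operator. So all $\lambda_j<1$, and $b_+>1$.
\end{proof}

For $\phi=\cV h$ we have
\begin{equation}\label{eq:form}
\langle(I-b\cK)h,h\rangle=\int_0^T\bigl(|h|^2-2b\,\phi\cdot h+b|\phi|^2\bigr)\dd v .
\end{equation}
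A function $h$ given on $[0,v]$ can be continued beyond $v$ so that
$h=b\phi$ there, by solving $\dot\phi=(b\Gamma-A)\phi$. We call this the
\emph{feedback continuation}. Along it the integrand in~\eqref{eq:form}
equals $-b(b-1)|\phi|^2$.

\begin{lemma}\label{lem:growth}
Let $b\in\{b_-,b_+\}$ be finite, $h\in\ker(I-b\cK)$ and $\phi=\cV h$. Then the
$C^1$ norms of $h$ and $\phi$ are at most $C\|h\|$, $|h(T)|\ge c_1\|h\|$, and
\begin{equation}\label{eq:growth}
b\int_{T-\tau}^T\Bigl(\phi\cdot h-\frac12|\phi|^2\Bigr)\dd v
\ge c_1\tau\|h\|^2,\qquad0\le\tau\le T .
\end{equation}
\end{lemma}

\begin{proof}
The first two assertions follow from Lemma~\ref{lem:spectrum}(i), because the
kernel has finite dimension. By the choice of $b$, the form~\eqref{eq:form}
is nonnegative and $b(b-1)>0$. Apply the form to the feedback continuation
of the restriction of $h$ to $[0,T-\tau]$. This shows that the integral
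in~\eqref{eq:form} over $[0,T-\tau]$ is nonnegative. For $h$ itself the
integral over $[0,T]$ is zero, so its part over $[T-\tau,T]$ is nonpositive.
Hence the left side of~\eqref{eq:growth} is at least
$\frac12\int_{T-\tau}^T|h|^2\dd v$. By the first two assertions,
$|h|\ge c_1\|h\|$ on a fixed neighbourhood of $T$, and~\eqref{eq:growth}
follows.
\end{proof}

\subsection{The range of finite moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
The inequalities for $m_\pm$ follow from their definition and
Lemma~\ref{lem:spectrum}(ii). Put $p=m/(1+\gamma)$.
By~\eqref{eq:representation}, $V_T^{-m}$ is a positive constant times
$Z_T^p$, so the condition in~\eqref{eq:range} is necessary.

Next, $\E\sup_vZ_v^p<\infty$ for all $p\in(b_-,b_+)$. For $p>1$ this is
Doob's inequality, and the case $0\le p\le1$ follows because $b_+>1$. For
$p<0$ apply Doob's $L^2$ inequality to the submartingale $Z^{p/2}$.
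By~\eqref{eq:u-bounds} and~\eqref{eq:representation},
\begin{equation}\label{eq:domination}
\sup_{v\le T}V_v^{-m}\le C\Bigl(1+\sup_{v\le T}|Y_v|^2\Bigr)^{|m|}\sup_{v\le T}Z_v^p .
\end{equation}
The variable $\sup_v|Y_v|$ has moments of all orders and $(b_-,b_+)$ is open,
so H\"older's inequality proves sufficiency.
\end{proof}

\begin{proposition}[Dependence on the horizon]\label{prop:horizon}
Assume~\eqref{eq:assumptions}.
\begin{enumerate}
\item[\textup{(i)}] The map $T\mapsto m_+\in(1+\gamma,\infty]$ is continuous
and nonincreasing, and it decreases strictly where it is finite. It tends to
$\infty$ as $T\downarrow0$ and to $1+\gamma$ as $T\to\infty$. In particular,
$m_+=1+2\gamma$ at exactly one horizon $T_c$.
\item[\textup{(ii)}] If $\tr(\kappa+rI)>0$, then $m_+$ is finite for every $T$.
If $\kappa\sigma\sigma^\top$ is not symmetric, then both $m_+$ and $m_-$ are
finite for every $T$.
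\end{enumerate}
\end{proposition}

\begin{proof}
(i) The number $1/b_+$ is the maximum of the spectrum of $\cK$. Extended by
zero to $L^2([0,\infty);\R^d)$, the operator $\cV$ is continuous in $T$ in the
Hilbert--Schmidt norm and tends to zero as $T\downarrow0$. This gives
continuity and the first limit.

Let $b=b_+<\infty$ at the horizon $T$, and take $0\ne h\in\ker(I-b\cK)$. Since
$(\cV h)(T)\ne0$, its feedback continuation makes~\eqref{eq:form} negative on
any longer horizon. So $b_+$ is strictly smaller there.

For the second limit choose $w\in\R^d$ with $\Gamma w\ne0$, and let
$(I-\cV)h=w\mathbf 1_{[0,1]}$. Then $\phi=\cV h$ solves
$\dot\phi=r\phi+\Gamma w\mathbf 1_{[0,1]}$, so $|h|=|\phi|\ge|\Gamma w|$ on
$(1,T]$. Hence $\langle\cK h,h\rangle/\|h\|^2=1-|w|^2/\|h\|^2\to1$ as
$T\to\infty$.

(ii) Let $\varphi\in C^1([0,1];\R^d)$ with $\varphi(0)=0$. Take $h=0$ before
$T-\tau$ and $h(T-\tau+\tau t)=\dot\varphi(t)/\tau$ for $t\in[0,1]$. As
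$\tau\downarrow0$,
\[
\langle\cK h,h\rangle\to2\int_0^1\dot\varphi\cdot\Gamma\varphi\dd t .
\]
If $\tr\Gamma=\tr(\kappa+rI)>0$, a suitable straight path makes the limit
positive. If $\kappa\sigma\sigma^\top$ is not symmetric, neither is $\Gamma$.
The loops $\varphi(t)=(\cos2\pi t-1)w_1\pm(\sin2\pi t)w_2$ give the limits
$\pm2\pi(w_2\cdot\Gamma w_1-w_1\cdot\Gamma w_2)$, so $\cK$ has eigenvalues of
both signs.
\end{proof}

\begin{remark}\label{rem:one}
In the setting of~\cite{Koz}, $d=1$ and $\kappa>0$. Then
$M_b^2=\Delta_b^2I$ with $\Delta_b^2=\kappa^2+b(r^2-\kappa^2)$, and
\[
D_b=\cosh(\Delta_bT)-\bigl(b(\kappa+r)-\kappa\bigr)\frac{\sinh(\Delta_bT)}{\Delta_b}.
\]
In~\eqref{eq:terminal} we have $\nu=-1/2$, and $\Lambda=0$ exactly when $s=0$.
For example, $r=\kappa$ gives
\[
m_+=\frac{1+\gamma}{1-e^{-2\kappa T}},\qquad
T_c=\frac1{2\kappa}\log\frac{1+2\gamma}{\gamma}.
\]
For one spread and $r\le\kappa$, optimal wealth is
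bounded~\cite[Section~5]{Koz}. This fails for two correlated spreads with
different reversion rates. In that case $\kappa\sigma\sigma^\top$ is not
symmetric, so optimal wealth has a regularly varying upper tail for every
$r\ge0$ and every $T$.
\end{remark}

\section{Tails of the running extremes}\label{sec:tails}

Fix a finite $m\in\{m_-,m_+\}$ and put $b=m/(1+\gamma)$, so that $b(b-1)>0$.
For $V\in\{X^*,c^*\}$ let
\[
\Xi^V:=\sup_{0\le\tau\le T}(V_{T-\tau}/V_T)^{-m}\ge1 .
\]
By~\eqref{eq:representation},
\begin{equation}\label{eq:ratios}
\Bigl(\frac{c^*_{T-\tau}}{c^*_T}\Bigr)^{-m}
=e^{b(r-\delta)\tau}\Bigl(\frac{Z_{T-\tau}}{Z_T}\Bigr)^b,\qquad
\frac{X^*_{T-\tau}}{X^*_T}
=\frac{u(Y_{T-\tau},T-\tau)}{\hat\beta}\,\frac{c^*_{T-\tau}}{c^*_T}.
\end{equation}
Since $V_T^{-m}$ is a constant multiple of $Z_T^b$, we have to evaluate
$\P(Z_T^b>e^L)$ and $\P(Z_T^b\,\Xi^V>e^L)$ for $L=\log z+\mathrm{const}$. In
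this section $L\to\infty$, and constants do not depend on $L$.

\subsection{The extreme eigenspace}

Let $\cN=\ker(I-b\cK)$. Number the basis so that $f_1,\dots,f_k$ span $\cN$,
and put $\eta=\sum_{j\le k}\eta_jf_j$ and $\mu=b\sum_{j\le k}g_jf_j$. By
Lemma~\ref{lem:spectrum}(i), $\mu=0$ if and only if $y_0\perp\ker D_b$.
Formula~\eqref{eq:chaos} becomes
\begin{equation}\label{eq:split}
b\log Z_T=\chi+\zeta,\qquad\chi:=\tfrac12\|\eta+\mu\|^2,
\end{equation}
where $\zeta$ is a function of $(\eta_j)_{j>k}$. As
$\sup_{j>k}b\lambda_j<1$, formula~\eqref{eq:factor} shows that
\begin{equation}\label{eq:zeta}
\E e^{p\zeta}<\infty\quad\text{for some }p>1 .
\end{equation}

Let $\Sph$ be the unit sphere of $\cN$ with surface measure $df$, which is
the counting measure if $k=1$. Put $\Theta=(\eta+\mu)/\|\eta+\mu\|$. In polar
coordinates, $(\chi,\Theta)$ has density $e^{-\ell}w(\ell,f)$ with respect to
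$d\ell\,df$, where
\[
w(\ell,f):=(2\pi)^{-k/2}e^{-\|\mu\|^2/2}(2\ell)^{k/2-1}
e^{\sqrt{2\ell}\,\langle\mu,f\rangle}.
\]
With $\Lambda:=\sqrt2\,\|\mu\|$ and $\nu$ as in~\eqref{eq:terminal},
Laplace's method on the sphere gives
\begin{equation}\label{eq:Pi}
\Pi(L):=e^{-L}\int_\Sph w(L,f)\dd f\sim CL^\nu e^{-L+\Lambda\sqrt L}.
\end{equation}
The next lemma says that a Chernoff bound loses only a power of $L$ against
$\Pi(L)$.

\begin{lemma}\label{lem:chernoff}
Let $p_L=1-L^{-1}-\|\mu\|(2L)^{-1/2}$. For large $L$ and every event
$\Omega'$ such that $(\zeta,\mathbf 1_{\Omega'})$ is independent of $\eta$,
\[
e^{-p_LL}\,\E\bigl[Z_T^{bp_L};\Omega'\bigr]\le CL^k\,\Pi(L)\,\P(\Omega')^{c_1}.
\]
\end{lemma}

\begin{proof}
For $p=p_L\in(0,1)$,
\[
e^{-pL}\E e^{p\chi}
=(1-p)^{-k/2}\exp\Bigl\{-pL+\frac{p\|\mu\|^2}{2(1-p)}\Bigr\}
\le L^{k/2}e^{1-L+\Lambda\sqrt L}.
\]
Since $\nu\ge-1/2$, this is at most $CL^k\Pi(L)$. Also
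$\E[e^{p\zeta};\Omega']\le\E[1+e^\zeta;\Omega']\le C\P(\Omega')^{c_1}$
by~\eqref{eq:zeta} and H\"older's inequality. Multiply the two bounds.
\end{proof}

\subsection{Localization of the terminal value}

For $N>0$ let $E_{L,N}:=\{|b\log Z_T-L|\le N\log L\}$.

\begin{lemma}\label{lem:localization}
For $V\in\{X^*,c^*\}$ and every sufficiently large $N$,
\[
\P\bigl(\{Z_T^b\,\Xi^V>e^L\}\setminus E_{L,N}\bigr)=o(\Pi(L)).
\]
\end{lemma}

\begin{proof}
Let $\Phi_p(y,\tau)\in(0,\infty]$ denote $\E Z_\tau^p$ when $Y_0=y$. We first
find $p_0>0$ such that, for large $L$,
\begin{equation}\label{eq:comparison}
\Phi_{-bp_0}(y,\tau)\le C\,\Phi_{bp_L}(y,\tau),\qquad y\in\R^d,\quad\tau\le T .
\end{equation}
If $p<0$, Jensen's inequality gives
\[
\log\Phi_p\ge\frac{|p|}2\,\E\int_0^\tau|Y_v|^2\dd v
\ge\frac{|p|}2\int_0^\tau|e^{-Av}y|^2\dd v .
\]
If $p>1$, let $d\Q=Z_\tau\dd\P$. Under $\Q$ the drift of $Y$ is $rY$, and
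\[
\log\Phi_p=\log\E_\Q Z_\tau^{p-1}
\ge\frac{p-1}2\,\E_\Q\int_0^\tau|Y_v|^2\dd v\ge\frac{p-1}2\,\tau|y|^2 .
\]
Since $bp_L\to b\notin[0,1]$, we obtain
$\Phi_{bp_L}(y,\tau)\ge e^{c_1\tau|y|^2}$ for large $L$.

For an upper bound write
$Z^p=\cE(2p\int Y\cdot dW)^{1/2}\exp\{(p^2-p/2)\int|Y|^2dv\}$. For $|p|\le1$
the Cauchy--Schwarz inequality gives
$\Phi_p^2\le\E\exp\{3|p|\int_0^\tau|Y_v|^2\dd v\}$. Here
\[
\int_0^\tau|Y_v|^2\dd v\le C\tau|y|^2+2T\sup_{v\le T}|Y_v-e^{-Av}y|^2,
\]
and the last supremum does not depend on $y$. By Fernique's theorem,
$\Phi_p(y,\tau)\le Ce^{C|p|\tau|y|^2}$ for all small $|p|$. This
proves~\eqref{eq:comparison} for small $p_0$.

Fernique's theorem also gives $\P(\sup_v|Y_v|>L)=o(\Pi(L))$. By Markov's
inequality and Lemma~\ref{lem:chernoff},
$\P(b\log Z_T>L+N\log L)=o(\Pi(L))$ if $N>2k$. Put $n=2|m|+1$, and let
$\varsigma$ be the first time at which $Z^b$ reaches $e^LL^{-n}$. If
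$Z_T^b\,\Xi^V>e^L$ and $\sup_v|Y_v|\le L$, then $\varsigma\le T$ for large
$L$, by~\eqref{eq:domination}. It remains to bound the probability of
$\{\varsigma\le T,\ Z_T^b<e^LL^{-N}\}$. On $\{\varsigma\le T\}$, the strong
Markov property and~\eqref{eq:comparison} give
\begin{align*}
\P\bigl(Z_T^b<e^LL^{-N}\mid\mathcal F_\varsigma\bigr)
&\le L^{-p_0(N-n)}\,\Phi_{-bp_0}(Y_\varsigma,T-\varsigma)\\
&\le CL^{-p_0(N-n)}\,(e^LL^{-n})^{-p_L}\,
\E\bigl[Z_T^{bp_L}\mid\mathcal F_\varsigma\bigr].
\end{align*}
By Lemma~\ref{lem:chernoff}, the probability in question is at most
$CL^{n+k-p_0(N-n)}\Pi(L)$. This is $o(\Pi(L))$ for large $N$.
\end{proof}

\subsection{The paths near maturity}

Enlarge the probability space by a copy $\eta'$ of $\eta$ that is independent
of $W$, and put
\[
h:=\eta-\eta'\in\cN,\qquad\phi:=\cV h,\qquad W'_v:=W_v-\int_0^vh(\theta)\dd\theta .
\]
This replaces the first $k$ coordinates of $W$ by those of $\eta'$. So $W'$ is
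a Brownian motion independent of $\eta$. Let $Y'$ and $Z'$ be built from $W'$
as $Y$ and $Z$ are built from $W$. The other coordinates are unchanged,
whence
\begin{equation}\label{eq:zeta-prime}
\zeta=b\log Z_T'-\tfrac12\|\eta'+\mu\|^2,\qquad
\eta'=\sum_{j\le k}\Bigl(\int_0^Tf_j\cdot dW'\Bigr)f_j .
\end{equation}
We have $Y=Y'+\phi$. Passing to the limit in left Riemann sums gives, almost
surely for all $\tau\in[0,T]$,
\begin{equation}\label{eq:shift}
\begin{split}
\log\frac{Z_T}{Z_{T-\tau}}={}&\log\frac{Z'_T}{Z'_{T-\tau}}
+\int_{T-\tau}^T\phi\cdot dW'+\int_{T-\tau}^TY'\cdot(h-\phi)\dd v\\
&+\int_{T-\tau}^T\Bigl(\phi\cdot h-\frac12|\phi|^2\Bigr)\dd v .
\end{split}
\end{equation}
Since $\phi$ is smooth, its integral against $W'$ is defined pathwise by
integration by parts.

Put $\tau_L=L^{-3/4}$ and $\zeta_L=\E[\zeta\mid W'_v,\ v\le T-\tau_L]$. Write
$[\,\cdot\,]$ for the H\"older seminorm of order $2/5$ on $[0,T]$. Let
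$\Omega_L$ be the event, determined by $W'$, on which
\[
|\zeta-\zeta_L|\le L^{-1/4}\quad\text{and}\quad
|\zeta|+\|\eta'\|+\sup_{v\le T}|Y'_v|+[W']+[\log Z']\le L^{1/50}.
\]
For $f\in\Sph$ define
\[
y_L:=\frac{\sqrt{2L}}{b}f(T),\qquad t_L:=\tau_L|y_L|^2,\qquad
\varepsilon_L:=\frac1{\hat\beta\omega|y_L|^2},\qquad
B_t:=y_L\cdot\bigl(W'_{T-t/|y_L|^2}-W'_T\bigr).
\]
By Lemma~\ref{lem:growth}, $c_1L\le|y_L|^2\le CL$ uniformly in $f$. For each
fixed $f$, the process $(B_t)_{t\le t_L}$ is a standard Brownian motion
independent of $\zeta_L$. Finally, put
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_t:=\exp\bigl\{bB_t-b(b-\tfrac12)t\bigr\},\\
\Xi_L^{c^*}(f):=\sup_{t\le t_L}Q_t,\qquad
\Xi_L^{X^*}(f):=\sup_{t\le t_L}Q_t\,(e^{-\omega t}+\varepsilon_L)^{-m}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:local}
One has $\P(\Omega_L^c)=O(L^{-n})$ for every $n$. For fixed $N$ and
$V\in\{X^*,c^*\}$,
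\[
\log\Xi^V=\log\Xi_L^V(\Theta)+o(1)\quad\text{on }\Omega_L\cap E_{L,N},
\]
with a deterministic bound on the error.
\end{lemma}

\begin{proof}
\textit{The event $\Omega_L$.}
By the Burkholder--Davis--Gundy inequality, the increments of $W'$,
$\log Z'$ and $\int f_j\cdot dW'$, $j\le k$, over an interval of length
$\tau$ have $n$th absolute moment $O(\tau^{n/2})$ for every $n$. By
Kolmogorov's continuity theorem, the sum in the definition of $\Omega_L$
has moments of all orders. Stopping the integrals in~\eqref{eq:zeta-prime}
at $T-\tau_L$ changes $\zeta$ by a variable with $n$th absolute moment
$O(\tau_L^{n/2})$. Conditional expectation is a contraction, so
$\E|\zeta-\zeta_L|^n=O(L^{-3n/8})$. Markov's inequality now gives the first
assertion.

From here on we work on $\Omega_L\cap E_{L,N}$ with $L$ large. There
$|\chi-L|\le2L^{1/50}$, so
\[
h=\sqrt{2\chi}\,\Theta-\mu-\eta'=\sqrt{2L}\,\Theta+O(L^{1/50})\quad\text{in }\cN .
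\]
Take $f=\Theta$ in the definitions above. By Lemmas~\ref{lem:spectrum}(i)
and~\ref{lem:growth}, the $C^1$ norms of $h$ and $\phi$ are $O(\sqrt L)$, and
\begin{equation}\label{eq:endpoint}
h(T)=b\phi(T),\qquad\phi(T)=y_L+O(L^{1/50}).
\end{equation}

\textit{Times $\tau\ge\tau_L$.}
The first three terms on the right of~\eqref{eq:shift} are
$O(L^{1/2+1/50}\tau^{2/5})$. This is $o(L\tau)$, because
$L^{-1/2+1/50}\tau_L^{-3/5}=L^{-3/100}$. By~\eqref{eq:growth},
\[
b\log(Z_{T-\tau}/Z_T)\le-c_1L\tau\le-c_1L^{1/4}.
\]
Since $\sup_v|Y_v|=O(\sqrt L)$, the bounds~\eqref{eq:u-bounds} give
$u(Y_v,v)^{-m}\le CL^{|m|}$. So $(V_{T-\tau}/V_T)^{-m}<1$
by~\eqref{eq:ratios}, and these times do not contribute to $\Xi^V$.

\textit{Times $\tau\le\tau_L$.}
Put $t=\tau|y_L|^2$. The first and third terms in~\eqref{eq:shift} are
$O(L^{1/50-3/10})$ and $O(L^{1/50-1/4})$. By~\eqref{eq:endpoint} and
integration by parts, the second is
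\[
\phi(T)\cdot(W'_T-W'_{T-\tau})+O(L^{1/2+1/50}\tau^{7/5})=-B_t+O(L^{2/50-3/10}).
\]
The fourth is
\[
(b-\tfrac12)\tau|\phi(T)|^2+O(L\tau^2)=(b-\tfrac12)t+O(L^{1/50-1/4}).
\]
Hence $(Z_{T-\tau}/Z_T)^b=(1+o(1))Q_t$ uniformly, which proves the assertion
for $c^*$.

Next, $Y_{T-\tau}=y_L+O(L^{1/50})$. So~\eqref{eq:u-local} gives
$\tilde u(Y_{T-\tau},\theta)=(1+o(1))e^{-\omega\theta|y_L|^2}$ uniformly in
$\theta\le\tau\le\tau_L$. Substituting in~\eqref{eq:u}, we find
\[
\frac{u(Y_{T-\tau},T-\tau)}{\hat\beta}
=(1+o(1))\bigl(e^{-\omega t}+\varepsilon_L(1-e^{-\omega t})\bigr)
=(1+o(1))(e^{-\omega t}+\varepsilon_L).
\]
Together with~\eqref{eq:ratios} this proves the assertion for $X^*$.
\end{proof}

\subsection{Exact asymptotics}

Now let $Q$ be given by~\eqref{eq:Q} with a Brownian motion $B$ on
$[0,\infty)$. The supremum of a Brownian motion with negative drift is
exponentially distributed. Here $\log\sup_{t\ge0}Q_t$ has rate $2-1/b>1$, so
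\begin{equation}\label{eq:Qsup}
\E\sup_{t\ge0}Q_t=\frac{2b-1}{b-1},\qquad
\E\sup_{t\ge t_1}Q_t=\frac{2b-1}{b-1}\,e^{-b(b-1)t_1/2},\quad t_1\ge0 .
\end{equation}

\begin{lemma}[A Brownian functional]\label{lem:brownian}
Let $H(\varepsilon):=\E\sup_{t\ge0}Q_t(e^{-\omega t}+\varepsilon)^{-m}$ and
$\alpha:=m(1+2\gamma-m)/\gamma$. As $\varepsilon\downarrow0$,
\[
H(\varepsilon)\sim\begin{cases}
(2m-1-2\gamma)/(m-1-2\gamma),&m<0\text{ or }m>1+2\gamma,\\
\gamma^{-1}m^2\log(1/\varepsilon),&m=1+2\gamma,\\
\mathcal P\,\varepsilon^{-\alpha},&1+\gamma<m<1+2\gamma .
\end{cases}
\]
In the last case, with a two-sided Brownian motion $B$,
\[
\mathcal P:=\E\sup_{t\in\R}
\frac{\exp\{bB_t-b^2|t|/2-b(b-1)t/2\}}{(1+e^{-\omega t})^{m}}\in(0,\infty).
\]
\end{lemma}

This lemma is proved in Appendix~\ref{app:brownian}.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Let $(\Xi,\Xi_L)$ be $(\Xi^V,\Xi_L^V)$ or $(1,1)$, and fix a large $N$. By
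Markov's inequality and Lemmas~\ref{lem:chernoff} and~\ref{lem:local},
\[
\P(E_{L,N}\setminus\Omega_L)\le CL^{N+k}\Pi(L)\P(\Omega_L^c)^{c_1}=o(\Pi(L)).
\]
Lemma~\ref{lem:localization} also covers $\Xi=1$, because $\Xi^V\ge1$. Hence
\begin{equation}\label{eq:reduced}
\P(Z_T^b\,\Xi>e^L)
=\P\bigl(\{\chi+\zeta-L>-\log\Xi\}\cap E_{L,N}\cap\Omega_L\bigr)+o(\Pi(L)).
\end{equation}

By Lemma~\ref{lem:local}, we get upper and lower bounds for the probability
on the right if we replace $\log\Xi$ by $\log\Xi_L(\Theta)\pm\epsilon'_L$,
with a deterministic $\epsilon'_L\to0$. Condition on $W'$, which determines
$\zeta$, $\Omega_L$ and $\Xi_L(\cdot)$. The pair $(\chi,\Theta)$ still has
density $e^{-\ell}w(\ell,f)$. Only $|\ell-L|\le2L^{1/50}$ contributes, and
there $w(\ell,f)=(1+o(1))w(L,f)$ uniformly in $f$. In the variable
$\ell'=\ell+\zeta-L$, the integral of $e^{-\ell}$ is
\[
e^{\zeta-L}\int_{-\min\{\log\Xi_L(f)\pm\epsilon'_L,\;N\log L\}}^{N\log L}
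e^{-\ell'}\dd\ell'
=(1+o(1))\,e^{\zeta_L-L}\bigl(\Xi_L(f)\wedge L^N\bigr)
\]
uniformly on $\Omega_L$. Here we used $\Xi_L(f)\ge1-o(1)$, which follows by
taking $t=0$ in~\eqref{eq:Q}. Thus the probability on the right
of~\eqref{eq:reduced} equals
\[
(1+o(1))\,e^{-L}\int_\Sph w(L,f)\,
\E\bigl[e^{\zeta_L}(\Xi_L(f)\wedge L^N);\Omega_L\bigr]\dd f .
\]
By~\eqref{eq:zeta} and Jensen's inequality, the variables $e^{\zeta_L}$ have
bounded moments of some order $p>1$. Therefore
$L^N\E[e^{\zeta_L};\Omega_L^c]\to0$ and $\E e^{\zeta_L}\to\E e^\zeta$. We may
drop $\Omega_L$ and use the independence of $\zeta_L$ and $\Xi_L(f)$ to get
\begin{equation}\label{eq:master}
\P(Z_T^b\,\Xi>e^L)\sim\E e^\zeta\;e^{-L}\int_\Sph w(L,f)\,
\E\bigl[\Xi_L(f)\wedge L^N\bigr]\dd f .
\end{equation}
For $\Xi=1$ the right side is $\E e^\zeta\,\Pi(L)$, and~\eqref{eq:Pi}
gives~\eqref{eq:terminal}.

We next remove the cutoffs $t_L$ and $L^N$ from the expectation
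in~\eqref{eq:master}. The factor $(e^{-\omega t}+\varepsilon_L)^{-m}$ is at
most $CL^{|m|}$, and $t_L\ge c_1L^{1/4}$. By~\eqref{eq:Qsup}, extending the
supremum to all $t\ge0$ changes the expectation by $o(1)$. For
$1<p<2-1/b$, the extended supremum has $p$th moment at most $CL^{p|m|}$. So
the truncation at $L^N$ changes its mean by at most $CL^{p|m|-(p-1)N}$, which
is $o(1)$ for large $N$. Consequently, uniformly in $f\in\Sph$,
\[
\E\bigl[\Xi_L^{c^*}(f)\wedge L^N\bigr]\to\frac{2b-1}{b-1},\qquad
\E\bigl[\Xi_L^{X^*}(f)\wedge L^N\bigr]=H(\varepsilon_L)+o(1).
\]
The first relation and~\eqref{eq:master} give~\eqref{eq:ratio-c}.

For wealth, note that $1/\varepsilon_L=\gamma\hat\beta m^{-2}|f(T)|^2L$, where
$|f(T)|$ is continuous and positive on $\Sph$. The probability measures
proportional to $w(L,f)\dd f$ converge weakly to a measure $\pi_\mu$. It is
the uniform distribution if $\mu=0$ and the point mass at $\mu/\|\mu\|$
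otherwise. Lemma~\ref{lem:brownian} and~\eqref{eq:master} now
give~\eqref{eq:ratio-X}, with
\begin{equation}\label{eq:Cstar}
C_*=\mathcal P\,\Bigl(\frac{\gamma\hat\beta}{m^2}\Bigr)^{\alpha}
\int_\Sph|f(T)|^{2\alpha}\,\pi_\mu(df).
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Asymptotics of the Brownian functional}\label{app:brownian}

\begin{proof}[Proof of Lemma~\ref{lem:brownian}]
We use the identities
\[
m\omega=\frac{bq}2,\qquad\frac{b^2}{2\omega}=\frac{m^2}\gamma,\qquad
\alpha=m-\frac{b(b-1)}{2\omega}.
\]

\textit{The case $m<0$ or $m>1+2\gamma$.}
Here $b<0$ or $b>1+q$. If $m>0$, monotone convergence gives
$H(\varepsilon)\to\E\sup_tQ_te^{m\omega t}$. If $m<0$, the same limit follows
from~\eqref{eq:Qsup}, since $(e^{-\omega t}+\varepsilon)^{-m}\to e^{m\omega t}$
uniformly in $t\ge0$. The variable $\log\sup_tQ_te^{m\omega t}$ is exponential
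with rate $(2b-1-q)/b>1$. So the limit equals
\[
\frac{2b-1-q}{b-1-q}=\frac{2m-1-2\gamma}{m-1-2\gamma}.
\]

In the other two cases $b>1$ and $\alpha\ge0$. Let $B$ be two-sided and put
\[
\cM_t:=e^{bB_t-b^2|t|/2},\qquad
F(t):=\frac{e^{-b(b-1)t/2}}{(1+e^{-\omega t})^m},\qquad
t_0:=\frac1\omega\log\frac1\varepsilon .
\]
Then
\begin{equation}\label{eq:HF}
H(\varepsilon)=\varepsilon^{-\alpha}\,\E\sup_{t\ge0}\cM_tF(t-t_0),\qquad
F(t)\le\min\bigl\{e^{-b(b-1)t/2},\,e^{\alpha\omega t}\bigr\}.
\end{equation}
Write $\Psi(t):=\E\sup_{0\le\theta\le t}\cM_\theta$.

\textit{The case $1+\gamma<m<1+2\gamma$.}
Here $\alpha>0$. Under the measure with density $\cM_{t_0}$, the process $B$
has drift $b$ on $[0,t_0]$ and no drift afterwards. Under this measure,
$(\cM_{t_0+t}/\cM_{t_0})_{t\ge-t_0}$ therefore has the law that
$(\cM_t)_{t\ge-t_0}$ has under $\P$. Hence
\[
\varepsilon^\alpha H(\varepsilon)=\E\sup_{t\ge-t_0}\cM_tF(t)\uparrow\mathcal P .
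\]
For each integer $n$, the supremum of $\cM$ over $[n,n+1]$ has mean $\Psi(1)$.
By~\eqref{eq:HF}, $F$ decays exponentially in both directions, so
$0<\mathcal P\le\Psi(1)\sum_n\sup_{[n,n+1]}F<\infty$.

\textit{The case $m=1+2\gamma$.}
Here $\alpha=0$, and $F(t)=(1+e^{\omega t})^{-m}$ decreases from $1$ to $0$.
Split the supremum in~\eqref{eq:HF} at $t_0$ and use~\eqref{eq:Qsup}. For
$0<n<t_0$ this gives
\[
F(-n)\Psi(t_0-n)\le H(\varepsilon)\le\Psi(t_0)+\frac{2b-1}{b-1}.
\]
By optional stopping, for $\ell>0$ the number
$e^\ell\,\P(\sup_{[0,t]}\cM\ge e^\ell)$ is the probability of the same event
under the measure with density $\cM_t$. Integrating over $\ell$, we obtain
\[
\Psi(t)=1+\E\sup_{0\le\theta\le t}\bigl(bB_\theta+\tfrac12b^2\theta\bigr)
=\tfrac12b^2t+O(\sqrt t),\qquad t\to\infty .
\]
Let $\varepsilon\downarrow0$ and then $n\to\infty$. It follows that
$H(\varepsilon)\sim b^2t_0/2=\gamma^{-1}m^2\log(1/\varepsilon)$.
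\end{proof}

\end{document}
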